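# On the Uniqueness of Necessary and Sufficient Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A necessary and sufficient causal graph (NSCG) keeps the features that matter for an outcome, as measured by their probabilities of causation (POC). These probabilities are not identified, so each feature is judged by a lower bound. Different features, however, may attain their bounds in different causal models. We ask when the features that can be dismissed *one at a time* can be dismissed *all at once*, and give an exact graphical answer. If the graph contains no *bypass*, a single model compatible with the data attains the sharp lower bounds of all features up to a factor depending only on the size of the problem and a positivity constant. In particular, the minimal NSCG is unique. Every graph with a bypass admits a binary distribution in which a group of features has sharp lower bounds equal to zero, while their POCs sum to at least $1-\varepsilon$ in every compatible model. On general graphs the minimal NSCGs can form an arbitrary antichain, and finding a smallest one is NP-hard.

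## 1 Introduction

Large causal graphs are easier to use once they are reduced to the features that affect an outcome. Cai, Wang, Jordan and Song [4] call the reduced object a necessary and sufficient causal graph. They propose to select its nodes by their marginal probabilities of causation. A POC involves two counterfactual worlds, and even the true graph and the exact distribution do not determine it. The selection therefore rests on a lower bound for each feature.

A small sharp lower bound says that the feature hardly matters in *some* model compatible with the data. Removing many features requires that they hardly matter in *the same* model. For example, let $Z,A,W$ be independent fair bits and $Y=Z\oplus W$, with graph
$$Z\to A\to W\to Y,\qquad Z\to Y.$$
If each feature equals its own noise, then $A$ affects the outcome of no individual. If instead $A=Z\oplus U$ and $W=A\oplus U'$ for fair noises $U,U'$, the two paths from $Z$ cancel, and $Z$ affects no individual. The two models have the same observational and interventional distributions. Yet no compatible model dismisses both features, because the cancellation has to travel through $A$.

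We determine exactly when such a conflict can occur, and make three **contributions**.

- We introduce a graphical pattern, the *bypass*. In its absence, one compatible model nearly minimizes the POCs of all features simultaneously.
- We show that every bypass creates a conflict. This characterizes the graphs on which the minimal NSCG is always unique.
- We show that on general graphs the conflicts can be arbitrary, and that resolving them optimally is NP-hard.

### 1.1 Related Works

Research on *probabilities of causation* provides sharp bounds without a graph [17, 14], with mediators [6], and in general graphs [3, 19]. Wang and Jordan [18] and Cai et al. [4] use lower bounds to score features. These bounds concern one query at a time. To our knowledge, their joint attainability across the features of a graph has not been studied.

The closest results concern *simultaneous couplings*. Any finite family of distributions can be coupled so that each pair disagrees with probability at most twice its total variation distance [9, 1]. Lorberbom et al. [11] relate such couplings to causal mechanisms and show that no mechanism is optimal for all pairs. These results treat a single mechanism. In a graph, a mediator may have to disagree across two worlds so that the outcome agrees, and optimizing each mechanism separately fails. Cheridito and Eckstein [5] study couplings of two distributions that respect a graph, and the resulting distance lacks a triangle inequality. Our proof uses a variant with hidden states, following the filtered processes of [2], a direction suggested in [5]. Merging states with equivalent futures is the idea behind probabilistic bisimulation [10].

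Finally, our question parallels the *uniqueness of the Markov boundary*. That boundary is unique under positivity [13], and may be far from unique without it [15]. For NSCGs, positivity is not enough, and the graph decides.

## 2 Framework

**Graph terminology.** Let $\mathcal G$ be a directed acyclic graph on features $Z_1,\dots,Z_p$ and an outcome $Y$ without children. A feature with no directed path to $Y$ has no effect in any model, so we assume that all features are ancestors of $Y$. Put $V=\{1,\dots,p\}$. We write $\mathrm{pa}(i)$, $\mathrm{an}(i)$ and $\mathrm{de}(i)$ for the parents, strict ancestors and strict descendants of $i$ within $V$.

**Notations and assumptions.** All variables have finitely many values, and each feature has at most $k$. Their distribution $P$ satisfies the following.

(A1) **Markov property:** $P$ factorizes according to $\mathcal G$.

(A2) **Positivity:** $P(z_i\mid z_{\mathrm{pa}(i)})\ge\eta>0$ for all $i\in V$ and all $z$.

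A *compatible* structural causal model (SCM) $M$ consists of independent random functions $F_1,\dots,F_p,F_Y$. Each maps the values of a node's parents to a value of that node, and has the conditional law given by $P$ at every input. The joint law of its values at different inputs is unrestricted. Potential outcomes $Y(Z_S=z)$ are obtained by fixing $Z_S$ and evaluating the remaining functions.

## 3 Minimal Necessary and Sufficient Causal Graphs

**Definition 3.1 (POC and its sharp lower bound).** For a compatible $M$, let
$$\mathrm{POC}_i(M)=\mathbb P\{Y(Z_i=a)\ne Y(Z_i=b)\text{ for some }a,b\},\qquad L_i=\min_M \mathrm{POC}_i(M).$$

For a binary feature, $\mathrm{POC}_i=\sum_y\text{M-POC}_i(y)$ in the notation of [4]. The minimum exists because the possible laws of the mechanisms form a compact set. Write $N(M)=\{i:\mathrm{POC}_i(M)>0\}$. Within one model, features can be removed together.

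**Proposition 3.2 (Removal within one model).** For every $S\subseteq V$ and every $z$,
$$\mathbb P\{Y(Z_S=z)\neq Y\}\le\eta^{-p}\sum_{i\in S}\mathrm{POC}_i(M).$$
Moreover, $Y(Z_S=z)=Y$ almost surely for all $z$ if and only if $S\cap N(M)=\emptyset$.

Thus $N(M)$ is sufficient, since freezing all other features changes no outcome. Each of its members is necessary for this property. We take the subgraph on $N(M)\cup\{Y\}$ as the POC-based NSCG of $M$. Since $M$ is unknown, the data give the following notion.

**Definition 3.3 (Minimal NSCG).** A set of features is *admissible* if it contains $N(M)$ for some compatible $M$. A *minimal NSCG* is the subgraph induced by $Y$ and an inclusion-minimal admissible set.

The intersection of all admissible sets is $\{i:L_i>0\}$. Hence the minimal NSCG is unique exactly when this set, the result of screening each feature separately, is itself admissible.

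## 4 Simultaneous Bounds on Probabilities of Causation

### 4.1 Bypasses

**Definition 4.1 (Bypass).** A *bypass* is a pair of features $(x,w)$ such that $x$ is an ancestor but not a parent of $w$, and some child of $x$, possibly $Y$, is not an ancestor of $w$.

In a bypass, $x$ can reach the outcome around $w$, while $w$ can learn about $x$ only through intermediaries. The pair $(Z,W)$ of Section 1 is an example. Graphs without a bypass include:

- trees directed toward $Y$;
- Markov chains of any order;
- layered graphs whose consecutive layers are completely joined;
- graphs that are transitively closed on the features.

The last class contains the complete graph, which applies when only a causal ordering is known.

### 4.2 Main Results

**Theorem 4.2 (Simultaneous attainment).** There is a finite constant $C=C(p,k,\eta)$ with the following property. If $\mathcal G$ has no bypass and (A1)–(A2) hold, then some compatible SCM $M^*$ satisfies
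$$L_i\le \mathrm{POC}_i(M^*)\le C\,L_i\qquad\text{for every } i\in V.$$

**Theorem 4.3 (Every bypass is an obstruction).** Suppose $(x,w)$ is a bypass, and let $\varepsilon>0$. There is a strictly positive distribution of binary variables, Markov to $\mathcal G$, such that $L_i=0$ for all $i\in\mathrm{an}(w)$, while
$$\sum_{i\in\mathrm{an}(w)}\mathrm{POC}_i(M)\ge1-\varepsilon\qquad\text{for every compatible }M.$$
On an open set of conditional probability tables, these $L_i$ are at most $\varepsilon$ and the sum is always at least $1-2\varepsilon$.

The proofs are in Appendix A. Together with the observation after Definition 3.3, the theorems give a complete characterization.

**Corollary 4.4 (Uniqueness).** The following are equivalent.

1. $\mathcal G$ has no bypass.
2. Every $P$ satisfying (A1)–(A2) has exactly one minimal NSCG.
3. Every strictly positive binary $P$ satisfying (A1) has exactly one minimal NSCG.

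Exact zeros of $L_i$ require a violation of faithfulness, but both theorems also apply to faithful distributions. Suppose that we discard all features with $L_i\le\tau$. Without a bypass, Theorem 4.2 and Proposition 3.2 give a compatible model in which freezing them all changes the outcome with probability $O(\tau)$. With a bypass, no bound tending to zero with $\tau$ is possible. The open sets in Theorem 4.3 contain faithful distributions, since these have full measure [12].

**Example 4.5 (A factor is needed).** Let $Z_1,Z_2$ be fair bits whose only edges lead to $Y$. At $z=00,01,10,11$, let $Y$ be uniform on $\{1,2\},\{1,2\},\{2,3\},\{1,3\}$ respectively. Then $L_1=1/2$ and $L_2=1/4$. Attaining both would force each pair among $Y(00),Y(10),Y(11)$ to disagree with probability $1/2$. As in the three-point example of [1], at least two of the three pairs always disagree. So Theorem 4.2 fails with $C=1$.

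## 5 Minimal Graphs in the Presence of Bypasses

When bypasses are allowed, the minimal NSCGs have no general structure beyond being incomparable.

**Theorem 5.1 (Universality).** Let $\mathcal A$ be a nonempty family of nonempty subsets of $\{1,\dots,n\}$, none containing another. There are $\mathcal G$ and $P$ satisfying (A1)–(A2), with features $Z_1,\dots,Z_n$ and a further set $\mathcal W$ of features, whose minimal admissible sets are exactly $A\cup\mathcal W$ for $A\in\mathcal A$.

**Theorem 5.2 (Hardness).** Given $\mathcal G$ and the tables of $P$, finding a smallest admissible set is NP-hard. This holds for binary variables, at most three parents per node and table entries in $\{1/4,1/2,3/4\}$, even when the set $\{i:L_i=0\}$ is supplied.

## 6 Limitations and Future Research

We have characterized the graphs on which screening by individual sharp POC bounds is jointly consistent. The results are at the population level, for a known graph, finite state spaces and no unmeasured confounding. Our proof gives a very large constant $C$ and no efficient construction of $M^*$. The best constant is open, as is whether it must depend on $\eta$. Theorem 4.2 also concerns sharp bounds, so a weaker bound that vanishes does not justify removal. Theorem 4.3 applies to every valid individual lower bound.

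## Appendix A: Technical Proofs

### A.1 Proof of Proposition 3.2

Fix a topological order. Let $i$ be the last member of $S$, and let $B$ be the set of its predecessors. Each event $\{Z_B=b\}$ has probability at least $\eta^p$ and is independent of the later mechanisms. Hence $a\mapsto Y(Z_B=b,Z_i=a)$ is nonconstant with probability at most $\eta^{-p}\mathrm{POC}_i$. Dropping the intervention on $i$ therefore changes $Y(Z_S=z)$ with at most this probability. Repeating proves the inequality and the "if" statement.

Conversely, for $i\in S$, $Y(Z_i=a)$ equals $Y(Z_S=z)$ at the value $z$ that $Z_S$ takes under $do(Z_i=a)$. If all the latter outcomes equal $Y$, then $\mathrm{POC}_i=0$. ∎

### A.2 Proof of Theorem 4.2

**Overview of proof.** We first let each mechanism read all its ancestors. In this larger class we build a model that couples many pairs of interventions nearly optimally, proceeding from large distances to small ones. The absence of bypasses is used only in Part 5, to remove the extra inputs.

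#### Part 1: Samplers and a distance

A set of features is *ancestral* if it is closed under taking ancestors, and *terminal* if it is closed under taking descendants in $V$. We write $|\cdot|$ for total variation distance.

A *network* $Q$ consists of kernels $q_w(\cdot\mid z_{\mathrm{an}(w)})$ with entries at least $\eta$, and a map $c$ from feature configurations to laws of $Y$. The distribution $P$ defines a network. For a configuration $e$ on an ancestral set $E$, substituting $e$ gives a network $Q[e]$ on $V\setminus E$. All notions below also apply to $Q[e]$, with ancestors taken within $V\setminus E$.

A *noise* is a family $U=(U_w)$ of independent variables with finitely many values, each of positive probability. A *sampler* of $Q$ is a family $X=X(U)$ such that

- $X_w$ is a function of $U_w$ and $U_{\mathrm{an}(w)}$;
- given $U_{\mathrm{an}(w)}$, the law of $X_w$ is $q_w(\cdot\mid X_{\mathrm{an}(w)})$.

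Fixing $U_E=u$ on an ancestral set turns $X$ into a sampler $X(u,\cdot)$ of $Q[X_E(u)]$.

**Lemma A.1 (Lifting).** Let $X(U)$ and $\hat X(\hat U)$ be samplers of the same network. After adding independent randomness to the coordinates of $\hat U$, one can construct $W$ with the law of $U$ such that $X(W)=\hat X$. For every sampler $X'(U)$ of any network on the same nodes, $X'(W)$ is a sampler on the enlarged noise.

*Proof.* In topological order, draw $W_w$ from the law of $U_w$ conditioned on $X_w(W_{\mathrm{an}(w)},U_w)=\hat X_w$. Given the noise at $\mathrm{an}(w)$, the variable $\hat X_w$ has the law of $X_w(W_{\mathrm{an}(w)},U_w)$. So $W_w$ has, conditionally, the law of $U_w$. The claims follow. ∎

We call this *lifting $\hat X$ through $X$*. If the data of two liftings coincide on an ancestral set, we use the same randomness there, so that the results coincide there too.

For a terminal set $T$, let $E_T=\bigcap_{w\in T}\mathrm{an}(w)$, with $E_\emptyset=V$. Given an ancestral $E\subseteq E_T$, put
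$$R=V\setminus(E\cup T),\qquad D=\{v\in E:\mathrm{de}(v)\cap R=\emptyset\}.$$
Then $D\cup T$ is terminal, so $(E\setminus D)\cup R$ is ancestral. A *$T$-pair on $E$* consists of two configurations $e,e'$ on $E$ that differ only on $D$. For such a pair, $Q[e]$ and $Q[e']$ have the same kernels on $R$. Define
$$\delta_T(e,e')=\inf\ \mathbb E\,|c(e,X)-c(e',X')|,$$
where the infimum is over samplers $X$ of $Q[e]$ and $X'$ of $Q[e']$ on a common noise with $X_R=X'_R$.

**Lemma A.2 (Comparison).**

(a) $\delta_T$ satisfies the triangle inequality.

(b) Let $X,\tilde X$ be samplers of networks $Q,\tilde Q$ on a common noise. Let $u,u'$ be noise values on $E$ that differ only on $D$, and put $\epsilon(u)=\mathbb E[\,|c(X)-\tilde c(\tilde X)|\mid U_E=u]$. Then
$$\delta_T\big(X_E(u),X_E(u')\big)\le\tilde\delta_T\big(\tilde X_E(u),\tilde X_E(u')\big)+\epsilon(u)+\epsilon(u').$$

*Proof.* (a) Take samplers $(X,X')$ for $(e,e')$ and $(\hat X',\hat X'')$ for $(e',e'')$. Lift $\hat X'$ through $X'$ to obtain $W$. The samplers $X(W)$ and $\hat X''$ agree on $R$, and their cost is at most the sum of the two costs.

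(b) Both pairs are $T$-pairs, since $E\setminus D$ is ancestral. Take samplers $(A,A')$ for the distance on the right. Lift $A$ through $\tilde X(u,\cdot)$ and $A'$ through $\tilde X(u',\cdot)$, obtaining $W$ and $W'$. The data coincide on $R$, so $W_R=W'_R$. Hence $X(u,W)$ and $X(u',W')$ are samplers that agree on $R$. Their cost is at most $\epsilon(u)+\epsilon(u')$ plus the cost of $(A,A')$. ∎

#### Part 2: Good models

An *ancestor model* for $Q$ consists of independent random functions $F_w$ with $F_w(z_{\mathrm{an}(w)})\sim q_w(\cdot\mid z_{\mathrm{an}(w)})$. Its run under $do(e)$ is a sampler of $Q[e]$. Let $\Gamma(e)$ be the value of $c$ on this run, and $\Gamma$ its value without intervention. Put
$$\Delta(e,e')=\mathbb E|\Gamma(e)-\Gamma(e')|.$$
For every $T$-pair, $\Delta\ge\delta_T$, with equality if $T=\emptyset$. For $K\ge1$, call the model *$(K,d)$-good for $T$* if
$$\Delta(e,e')\le K\{\delta_T(e,e')+d\}\qquad\text{for all $T$-pairs.}$$

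It suffices to check pairs on $E_T$. Indeed, for a pair on $E\subseteq E_T$, the two runs produce the same configuration $g$ on $E_T\setminus E$. Thus $\Delta(e,e')=\mathbb E_g\Delta(eg,e'g)$. Conditioning any pair of samplers on the noise at $E_T\setminus E$ gives $\delta_T(e,e')\ge\mathbb E_g\delta_T(eg,e'g)$.

**Lemma A.3 (Transfer).** Let $M,\tilde M$ be ancestor models for $Q,\tilde Q$. Suppose that the pairs $(F_w,\tilde F_w)$ are independent over $w$ and that $\mathbb E|\Gamma-\tilde\Gamma|\le\epsilon$. If $M$ is $(K,d)$-good for $T$, then $\tilde M$ is $(K,d+4\eta^{-2p}\epsilon)$-good for $T$.

*Proof.* Use the noise $U_w=(F_w,\tilde F_w)$, and fix a $T$-pair $(\tilde e,\tilde e')$ on $E$. Draw two copies of $U_E$ that are equal off $D$ and independent on $D$. With probability at least $\eta^{2p}$, the model $\tilde M$ produces $\tilde e$ from the first and $\tilde e'$ from the second. Some values $u,u'$ in this event therefore satisfy $\epsilon(u)+\epsilon(u')\le\theta:=2\eta^{-2p}\epsilon$. Let $e,e'$ be the configurations that $M$ produces from them. By Lemma A.2(b),
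$$\tilde\Delta(\tilde e,\tilde e')\le\Delta(e,e')+\theta\le K\{\delta_T(e,e')+d\}+\theta\le K\{\tilde\delta_T(\tilde e,\tilde e')+d+2\theta\}.\qquad∎$$

#### Part 3: From samplers to mechanisms

A sampler may read the noise of its ancestors, whereas a mechanism reads only their values. The next lemma removes this difference at a bounded cost.

**Lemma A.4 (Copying).** Let $(e,e')$ be a $T$-pair on $E=E_T$ with $\delta_T(e,e')\le d$, where $d>0$. Suppose $M$ is $(K,d)$-good for $\mathrm{de}(w)$ for every $w\in T$. One can redefine each $F_w$, $w\in T$, at inputs extending $e$, using only $F_w$ and fresh randomness, so that the new ancestor model satisfies
$$\mathbb E|\tilde\Gamma(e)-\Gamma(e')|\le(2+5pK)d.$$

*Proof.* Choose samplers $X(U)$ of $Q[e]$ and $X'(U)$ of $Q[e']$ that agree on $R$ and have cost at most $2d$. For $w\notin E$, take two fresh random tables:

- $\sigma_w(\omega,a)$ has the law of $U_w$ given $X_w(\omega,U_w)=a$;
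- $\sigma'_w(\omega,a)$ has the law of $U_w$ given $X'_w(\omega,U_w)=a$.

For a configuration $z$ off $E$, define recursively $s_w(z)=\sigma_w(s_{\mathrm{an}(w)}(z),z_w)$, so that $X(s(z))=z$. For $w\in T$, set
$$\omega=s_{\mathrm{an}(w)}(z),\qquad b=F_w\big(e',X'_{\mathrm{an}(w)}(\omega)\big),\qquad \tilde F_w(e,z)=X_w\big(\omega,\sigma'_w(\omega,b)\big).$$
For fixed $\sigma$, the variable $\sigma'_w(\omega,b)$ has the law of $U_w$. So $\tilde F_w$ has the required marginals, and is a function of $(F_w,\sigma'_w)$. Every value of $\sigma$ thus gives an ancestor model, and it suffices to bound the cost on average over $\sigma$.

Let $Z$ be the new run under $do(e)$, and put $W=s(Z)$ and $Z'=X'(W)$. Work on the noise $(F_w,\sigma_w,\sigma'_w)$. As in Lemma A.1, $W_w$ has the law of $U_w$ given the noise at its ancestors. Hence $Z'$ is a sampler of $Q[e']$, and
$$\mathbb E|c(e,Z)-c(e',Z')|\le2d.\tag{1}$$
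On $R$ we have $Z'=Z$, which is also the run of $M$ under $do(e')$.

List $T$ topologically as $w_1,\dots,w_m$. Let $Z^j$ equal $Z'$ on $R\cup\{w_1,\dots,w_j\}$, and compute its other coordinates by the mechanisms of $M$ under $do(e')$. Each $Z^j$ is a sampler, $c(e',Z^0)=\Gamma(e')$, and $Z^m=Z'$.

Fix $w=w_j$ and condition on the noise at $w$ and its ancestors. On these nodes, $(e',Z^{j-1})$ and $(e',Z^j)$ are now fixed configurations $f,f'$. They differ only at $w$, where their values are $b$ and $Z'_w$, so they form a $\mathrm{de}(w)$-pair. The remaining nondescendants of $w$ agree in the two samplers and have the law prescribed by $Q[f]$. They are independent of the mechanisms of $M$ on $\mathrm{de}(w)$, which generate the rest. Therefore
$$\mathbb E|c(e',Z^{j-1})-c(e',Z^j)|=\mathbb E\,\Delta(f,f')\le K\{\mathbb E\,\delta_{\mathrm{de}(w)}(f,f')+d\}.\tag{2}$$

Consider the noise values
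$$u=\big(W_{\mathrm{an}(w)},\sigma'_w(W_{\mathrm{an}(w)},b)\big),\qquad u'=\big(W_{\mathrm{an}(w)},W_w\big).$$
The sampler $X'$ maps them to $f$ and $f'$, while $X$ maps them to one and the same configuration. Lemma A.2(b) gives $\delta_{\mathrm{de}(w)}(f,f')\le\epsilon(u)+\epsilon(u')$, where $\epsilon$ is the conditional cost of $(X,X')$. Both $u$ and $u'$ have the law of $U$ on these nodes, so (2) is at most $5Kd$. Summing over $j$ and adding (1) proves the lemma. ∎

#### Part 4: Descent through scales

From now on, $O(\cdot)$ hides constants that depend only on $p,k,\eta$ and $K$.

**Lemma A.5 (Scale step).** Let $0<2d<d'$, and suppose that no distance $\delta_T(e,e')$ lies in $(d,d')$. If some ancestor model is $(K,d')$-good for all terminal sets, then some ancestor model is $(O(1),d)$-good for all terminal sets.

*Proof.* Process the terminal sets in order of increasing size. We maintain a model $M$ that is $(O(1),d')$-good for all sets and $(O(1),d)$-good for those already processed. The empty set needs no work. There are at most $2^p$ steps, so it suffices to carry out one.

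Let $T$ be the next set and $E=E_T$, with $R,D$ as above. Call $e,e'$ equivalent if they form a $T$-pair with $\delta_T(e,e')\le d$. This relation is transitive by Lemma A.2(a) and the gap assumption. Let $\rho e$ be a fixed representative of the class of $e$.

Apply Lemma A.4 to every pair $(e,\rho e)$, always copying from $M$. The applications change disjoint sets of inputs. They give a model $\tilde M$, equal to $M$ off $T$, with
$$\mathbb E|\tilde\Gamma(e)-\Gamma(\rho e)|=O(d)\qquad\text{for all }e.\tag{3}$$
Since $\Delta(e,\rho e)=O(d')$, we have $\mathbb E|\tilde\Gamma-\Gamma|=O(d')$. By Lemma A.3, $\tilde M$ is $(O(1),d')$-good for all sets.

It remains to prove $(O(1),d)$-goodness for each $T'$ that equals $T$ or was processed earlier. Let $E'=E_{T'}$, with the associated sets $R',D'$, and let $(f,f')$ be a $T'$-pair on $E'$.

*Case 1: $T'\subseteq T$.* Define a network $Q^\rho$ and a model $M^\rho$ by substituting $\rho e$ for $e$ in $c$ and in the kernels and mechanisms on $T$. Then $\Gamma^\rho(e)=\Gamma(\rho e)$, so (3) gives $\mathbb E|\tilde\Gamma-\Gamma^\rho|=O(d)$. By Lemma A.3, it suffices to treat $M^\rho$.

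Here $E\subseteq E'$. Write $\rho f$ for $f$ with $\rho$ applied to its part on $E$. We claim that $(\rho f,\rho f')$ is a $T'$-pair. This is clear if $f_E=f'_E$. Otherwise some node of $E$ has no descendant in $R'$. All of $T$ descends from that node, so $R'\subseteq R$ and $D\subseteq D'$. As $\rho$ changes only coordinates in $D$, the claim follows. By construction,
$$\Delta^\rho(f,f')=\Delta(\rho f,\rho f'),\qquad\delta^\rho_{T'}(f,f')=\delta_{T'}(\rho f,\rho f').$$
If $T'\ne T$, the required bound is inherited from $M$. If $T'=T$, then either $\rho f=\rho f'$ and the cost is zero, or $\delta_T(\rho f,\rho f')\ge d'$. In the latter case, $(O(1),d')$-goodness bounds the cost by $O(\delta_T(\rho f,\rho f'))$.

*Case 2: neither of $T,T'$ contains the other.* We first show that
$$E'\cap(D\cup T)=\emptyset,\qquad E\cap(D'\cup T')=\emptyset.\tag{4}$$
A node in the first intersection would force $T'\subseteq D\cup T$, because $D\cup T$ is terminal. Some node of $T'$ would then lie in $D$, giving $T\subseteq T'$, a contradiction. The second identity is symmetric.

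By (4), the runs under $do(f)$ and $do(f')$ agree on $E$. So $\tilde\Delta(f,f')$ is an average of $\tilde\Delta(f\cup e,f'\cup e)$ over the configurations $e$ consistent with $f$. Each such $e$, and its representative $\rho e$, is consistent with both $f$ and $f'$.

Again by (4), $E'\setminus E\subseteq R$. On this set, the run of $\tilde M$ under $do(e)$ equals the run of $M$ under $do(\rho e)$, and each configuration has probability at least $\eta^p$. Conditioning (3) gives
$$\mathbb E|\tilde\Gamma(f\cup e)-\Gamma(f\cup\rho e)|=O(d),$$
and the same holds for $f'$. Conditioning on the run on $E\setminus E'$ similarly gives $\Delta(f\cup\rho e,f'\cup\rho e)\le\eta^{-p}\Delta(f,f')$. Hence $\tilde\Delta(f,f')\le\eta^{-p}\Delta(f,f')+O(d)$, and the bound is inherited from $M$. ∎

Now take the network defined by $P$. Let $d_1>\dots>d_r$ be the distinct values in $(0,1)$ of all the distances $\delta_T$. Their number is bounded in terms of $p$ and $k$. Put $d_0=1$ and $d_{r+1}=t$, for any $0<t<d_r$.

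Every model is $(1,d_0)$-good. To pass from $d_j$ to $d_{j+1}$, double the constant if $d_j\le2d_{j+1}$, and apply Lemma A.5 otherwise. This gives a model that is $(K,t)$-good for all terminal sets, where $K=K(p,k,\eta)$ does not depend on $t$. The laws of ancestor models form a compact set, on which each $\Delta(e,e')$ is continuous. Letting $t\to0$ gives an ancestor model with
$$\Delta(e,e')\le K\,\delta_T(e,e')\qquad\text{for every terminal $T$ and every $T$-pair.}\tag{5}$$

#### Part 5: Returning to the graph

Fix a feature $x$, and let $T$ be the set of its descendants in $V$ that are not its children. Suppose $T\ne\emptyset$. Since there is no bypass, every child of $x$ is an ancestor of every member of $T$. It follows that $T$ is terminal, that $Y$ is not a child of $x$, and that $E_T$ contains $x$ and all its children.

Let $r_x$ reset the coordinate $z_x$ to a fixed value. For each $e$ on $E_T$, $(e,r_xe)$ is a $T$-pair, and $Q[e]=Q[r_xe]$ by (A1). Its distance is zero, so (5) gives $\Gamma(e)=\Gamma(r_xe)$ almost surely.

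Replace $F_w$ by $F_w\circ r_x$ for all $w\in T$. This preserves the marginals and leaves $\Gamma$ unchanged almost surely. By Lemma A.3 with $\epsilon=0$, it preserves (5). It removes the input $z_x$ from these mechanisms and adds no input. After doing this for every $x$, each mechanism reads only its parents.

Finally, by [1, Theorem 2], we can choose an independent $F_Y$ whose values at any two inputs disagree with probability at most twice the total variation distance between their laws. This completes a compatible SCM $M^*$.

For a configuration $z$ on $\mathrm{an}(i)$ and values $a,b$ of $Z_i$, the pair $(za,zb)$ is a $\mathrm{de}(i)$-pair. Put
$$\ell_{ab}=\sum_zP(z)\,\delta_{\mathrm{de}(i)}(za,zb).$$
In any compatible $M$, conditioning on the feature mechanisms gives
$$\mathbb P\{Y(Z_i=a)\ne Y(Z_i=b)\}\ge\sum_zP(z)\,\Delta^M(za,zb)\ge\ell_{ab}.$$
Thus $\ell_{ab}\le L_i$. In $M^*$, the same probability is at most $2K\ell_{ab}$ by (5). Summing over unordered pairs $\{a,b\}$ yields $\mathrm{POC}_i(M^*)\le k^2K L_i$. ∎

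### A.3 Proof of Theorem 4.3

Put $A=\mathrm{an}(w)$. Take a directed path from $x$ to $Y$ that starts with a child outside $A$. After $x$, it avoids $A\cup\{w\}$. Take a directed path from $w$ to $Y$, and stop it when it meets the first path. Call the nodes of these two paths, other than $x$ and $w$, *gates*. No gate lies in $A$.

Let each gate be the sum modulo 2 of its immediate predecessors on these paths, flipped independently with probability $\theta\in(0,1/2)$. Let every other node be a fair bit regardless of its parents. If there are $m$ gates, choose $\theta$ so that $\lambda=(1-2\theta)^m\ge1-\varepsilon$.

*Individual bounds.* Give the gates additive noise, and let every other node equal its own noise. Then every member of $A\setminus\{x\}$ has POC zero. For a second model, change the mechanisms along a directed path $x=v_0\to\dots\to v_r=w$ to $Z_{v_j}=Z_{v_{j-1}}\oplus U_j$, with fair $U_j$. Flipping $Z_x$ now flips $Z_w$ and leaves $Y$ unchanged. Hence $L_i=0$ for all $i\in A$.

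*Joint bound.* In any compatible model, let $g(z)=Y(Z_A=z)$, and let $z^x$ be $z$ with coordinate $x$ flipped. Since $x$ is not a parent of $w$, the two interventions give the same $Z_w$. Given $F_w$, the laws of $g(z)$ and $g(z^x)$ are at distance $\lambda$. Thus $\mathbb P\{g(z)\ne g(z^x)\}\ge\lambda$.

Let $\mathcal F$ denote the mechanisms outside $A$. The vector $Z_A$ is uniform and independent of $\mathcal F$, so
$$\mathbb E\operatorname{Var}(Y\mid\mathcal F)\ge\mathbb E\operatorname{Var}(Y\mid\mathcal F,Z_{A\setminus\{x\}})\ge\lambda/4.$$
The Efron–Stein inequality [7, 16] bounds the variance of a function of independent variables by the sum of its expected variances in each variable, the others being fixed. Given all mechanisms except $F_i$, the bit $Z_i$ is fair for $i\in A$. The corresponding expected variance of $Y$ is therefore $\mathrm{POC}_i/4$. Hence $\sum_{i\in A}\mathrm{POC}_i\ge\lambda$.

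*Perturbation.* Suppose two sets of tables differ by at most $\beta$ in total variation in each of their $J$ rows. Coupling row by row converts a compatible model for either into one for the other, with all mechanisms unchanged with probability at least $1-J\beta$. Each POC changes by at most $J\beta$. Taking $\beta<\varepsilon/J$ proves the last statement. ∎

### A.4 Proof of Theorem 5.1

Let $\mathcal H$ be the family of subsets of $\{1,\dots,n\}$ that meet every member of $\mathcal A$. A set $B$ contains a member of $\mathcal A$ if and only if it meets every $h\in\mathcal H$. Indeed, if $B$ contains none, its complement lies in $\mathcal H$.

Let the $Z_j$ be independent and uniform on $\{0,1\}^{\mathcal H}$, with edges $Z_i\to Z_j$ for $i<j$. For $h\in\mathcal H$, let $h_0=\min h$, and let $W_h$ be an independent fair bit with parents $Z_j$, $j\in h\setminus\{h_0\}$. Put $\mathcal W=\{W_h:h\in\mathcal H\}$. Let all features be parents of
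$$Y=\big(W_h\oplus Z_{h_0}[h]\big)_{h\in\mathcal H}.$$

Every $W_h$ has POC one in every compatible model. If all $Z_j$ with $j\in h$ are fixed, flipping $Z_{h_0}[h]$ changes $Y$. By Proposition 3.2, every admissible set therefore meets $h$.

Conversely, let $B$ meet every $h$. For each $h$ with $h_0\notin B$, choose $j\in B\cap h$ and set
$$Z_j[h]=Z_{h_0}[h]\oplus U_h,\qquad W_h=Z_j[h]\oplus U'_h,$$
with fresh fair noises. Let every other bit equal its own noise. This model is compatible. For $i\notin B$, each bit of $Z_i$ is either unused or cancels in $Y$. So $B\cup\mathcal W$ is admissible. ∎

### A.5 Proof of Theorem 5.2

We reduce from minimum vertex cover in graphs $H$ of maximum degree three, which is NP-hard [8]. Create a feature $X_e$ for each edge and features $A_j,W_j$ for each vertex. Add arrows $X_e\to A_j$ for $j\in e$, and $A_j\to W_j$. All these features are independent fair bits. Compute the parity of all $X_e$ and $W_j$ by a chain of two-input gates, each flipped with probability $1/4$. The last gate is $Y$.

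Each $W_j$ and each intermediate gate has positive POC in every compatible model, since flipping it changes the law of $Y$ given its nondescendants. For $e=\{i,j\}$, fix $X_e,A_i,A_j$. Flipping $X_e$ then changes no other input of the chain, so it changes $Y$ with positive probability. By Proposition 3.2, every admissible set meets $\{X_e,A_i,A_j\}$. Replacing each selected $X_e$ by an endpoint shows that it has at least as many features of types $X$ and $A$ as a minimum vertex cover has vertices.

Conversely, take a vertex cover $B$ and assign each edge to an endpoint in $B$. For $j\in B$, let $A_j$ be its own noise plus the assigned $X_e$, and let $W_j$ be its own noise plus $A_j$, all modulo 2. Let the other fair bits equal their noises, and give the gates additive noise. Every $X_e$ cancels, and every $A_j$ with $j\notin B$ is unused.

The smallest admissible set thus has size equal to the vertex cover number plus a known count of gates and features $W_j$. Taking covers that omit a single vertex shows that $L_i=0$ exactly for the features $X_e$ and $A_j$, so the reduction can supply this set. ∎
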